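# An Incremental Bundle Method with a Separate Convergence Rate for Each Inexact Sub-function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lagrangian decomposition leads to sums of convex sub-functions whose oracles differ in cost and in accuracy. Emiel and Sagastizábal proposed to skip the expensive evaluations in a bundle method, and proved asymptotic convergence up to the resulting errors. We give a quantitative improvement, for sub-functions that are finite on $\mathbb R^N$ and can be queried anywhere. The user prescribes a search radius and, up to an absolute factor, the number of evaluations of each sub-function. Our level bundle method knows neither the oracle errors nor any smoothness constant. Its error over the search ball is at most the total oracle error plus an absolute constant times a sum of rates, one for each sub-function. Each rate involves only the smoothness, the inaccuracy and the evaluation count of its own sub-function. For Hölder classes in high dimension, with errors below a natural threshold, no deterministic method can improve the order of any sub-function's contribution. A restarted variant needs no radius and no coercivity. Its objective values approach the infimum up to the limiting oracle error.

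**Keywords:** Non-smooth optimization, Incremental methods, Level bundle methods, Inexact oracles, Oracle complexity

## 1 Introduction

We consider the problem

$$\min_{x\in X} f(x),\qquad f=f^1+\dots+f^m, \tag{1}$$

where $X\subset\mathbb R^N$ is nonempty, closed and convex, and each $f^i:\mathbb R^N\to\mathbb R$ is convex. Every sub-function has its own oracle, which returns linearizations with an unknown error of at most $E_i$. Some oracles are far more expensive than others. We ask what accuracy can be guaranteed when they are called at very different frequencies.

Emiel and Sagastizábal [1] regard a skipped evaluation as an inexact one, and extend Kiwiel's analysis [2] to errors that vary along the iterations. For coercive $f$ and bounded errors, their first method is asymptotically optimal up to the errors in the bundle and at the stability centers. For vanishing errors and linearizations lying below $f$, their second method has an optimal cluster point, provided its centers stay bounded. These results give no rate, and the size of the error caused by skipping enters as a hypothesis.

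The asymptotic theory of inexact proximal bundle methods was later unified in [3]. Incremental and asynchronous variants control the skipping error through known Lipschitz constants [4, 5], coordinated evaluations [5], or learned Lipschitz constants [6]. Three other lines of work provide rates.

- With exact evaluations of the whole objective, accelerated bundle methods adapt to unknown Hölder smoothness [7, 8].
- With one inexact oracle, acceleration can accumulate errors [9], and the adaptive accelerated method of [10] has this drawback. Intermediate gradient methods [11, 12] trade speed against accumulation, but are tuned using the error level.
- Sliding methods give separate evaluation counts to the terms of a sum. See [13, 14] for two terms with known constants, [15] for several smooth terms, and [16] for one smooth and one Hölder term with unknown constants.

To our knowledge, no earlier method separates the evaluation counts of several sub-functions whose smoothness and inaccuracy are both unknown. We construct one that does.

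Fix $x^0\in X$ and $r>0$, and put $B=\{x\in X:|x-x^0|\le r\}$ and $f_B=\min_B f$. Let $K_1,\dots,K_m$ be arbitrary positive integers. Suppose that the subgradients of $f^i$ are Hölder on $\mathbb R^N$, with exponent $\nu_i\in[0,1]$ and constant $H_i$. After at most $32K_i$ calls to the $i$-th oracle, our method returns $\hat x\in B$ with

$$f(\hat x)-f_B\le\sum_{i=1}^m E_i+C\sum_{i=1}^m\Big(\rho_i(K_i)+\frac{E_i}{\sqrt{K_i}}\Big), \tag{2}$$

where

$$\rho_i(K):=\frac{H_ir^{1+\nu_i}}{K^{(1+3\nu_i)/2}}+\frac{(H_iE_i^{\nu_i})^{1/(1+\nu_i)}\,r}{\sqrt K}.$$

The constant $C$ is absolute, so it does not depend on $m$ or on the ratios $K_i/K_j$. The method uses none of $H_i,\nu_i,E_i$. A restarted variant strengthens the asymptotic guarantees of [1]: it needs no coercivity, allows errors of both signs, and controls the entire sequence of output values.

Several ingredients are borrowed. Level tests come from [17], and the projection of a fixed center with aggregate half-spaces from [18, 7]. Using different weights for querying and for averaging is the idea of [11]. Upper estimates built from convex combinations appear in [4], noise detection through inconsistent linearizations in [2], and tuning by accumulated observations in AdaGrad-type methods such as [10]. The new elements are a common clock on which each sub-function runs at its own pace, and a rule by which each one adapts to its own noise.

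Section 2 describes the oracles, and Section 3 the level subproblem. Section 4 explains how a sub-function is estimated between evaluations. The method and the main theorem are in Section 5. Section 6 treats varying inaccuracy and an unknown radius, and Section 7 gives lower bounds.

## 2 Motivation: sub-functions of unequal cost and accuracy

In price decomposition, each $f^i(y)$ is the optimal value of a subproblem. In the power planning model of [1], the thermal subproblems are immediate, while the nuclear ones take most of the computing time. Solving a subproblem approximately produces a linearization whose error is usually unknown.

Following [1, 2], we assume that a call for $f^i$ at $y\in\mathbb R^N$ returns an affine function $h$, the *answer at $y$*, such that

$$h(y)\ge f^i(y)-E_i^f,\qquad h\le f^i+E_i^g\ \text{ on }\mathbb R^N. \tag{3}$$

Here $E_i^f,E_i^g\ge0$ are any bounds valid for the calls of the run under study. Answers may be adversarial, and may differ when a call is repeated. We write $E_i=E_i^f+E_i^g$, and let $E^f,E^g,E$ be the corresponding sums over $i$.

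If $h$ is an answer at $y$ and $h'$ is any answer for the same $f^i$, then (3) gives

$$(h'-h)(y)\le E_i. \tag{4}$$

In a run with radius $r$, all calls will be within distance $2r$ of $x^0$. We measure regularity by numbers $M_i>0$ and $L_i\ge0$ such that, for all such pairs $h,h'$ with $y\in B$,

$$(h'-h)(x)\le[(h'-h)(y)]_++M_i|x-y|+L_i|x-y|^2\quad\text{if }|x-y|\le r. \tag{5}$$

The associated rate is

$$\varepsilon_i(k):=\frac{L_ir^2}{k^2}+\frac{M_ir+r\sqrt{L_iE_i}+E_i}{\sqrt k}. \tag{6}$$

The method does not use $(M_i,L_i)$, so the analysis may take any valid pair. One always exists.

**Lemma 1.**

(a) *Let $\Lambda_i>0$ be a Lipschitz constant of $f^i$ on $\{x:|x-x^0|\le3r\}$. Then (5) holds with a pair for which $\varepsilon_i(k)=(2\Lambda_ir+3E_i)/\sqrt k$.*

(b) *Suppose that $|g-g'|\le H_i|x-x'|^{\nu_i}$ for all $x\ne x'$ in $\mathbb R^N$, $g\in\partial f^i(x)$ and $g'\in\partial f^i(x')$, where $H_i>0$ and $\nu_i\in[0,1]$. Then, for each $K\ge1$, (5) holds with a pair for which $\varepsilon_i(K)\le8\rho_i(K)+E_i/\sqrt K$.*

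*Proof.* We drop the index $i$.

(a) Let $h$ be an answer at $y$, with slope $g\ne0$, and put $v=rg/|g|$. By (3),
$$r|g|=h(y+v)-h(y)\le\Lambda r+E.$$
So we may take $M=2(\Lambda+E/r)$ and $L=0$.

(b) Integrating subgradients along a segment gives
$$f(y+v)+f(y-v)-2f(y)\le\tfrac{2^\nu}{1+\nu}H|v|^{1+\nu}\le H|v|^{1+\nu}.$$
Since $h(y+v)=2h(y)-h(y-v)$, it follows from (3) that

$$(h'-h)(y+v)\le2E+H|v|^{1+\nu}\quad\text{for all }v. \tag{7}$$

Let $\tau=\max\{(E/H)^{1/(1+\nu)},\,rK^{-3/2}\}$. If $|v|\ge\tau$, the right side of (7) is at most $3H\tau^{\nu-1}|v|^2$. If $0<|v|<\tau$, we interpolate the affine function $h'-h$ between $y$ and $y+\tau v/|v|$, and obtain
$$(h'-h)(y+v)\le[(h'-h)(y)]_++3H\tau^\nu|v|.$$
Thus (5) holds with $M=3H\tau^\nu$ and $L=3H\tau^{\nu-1}$. The choice of $\tau$ gives $\sqrt{LE}\le\sqrt3H\tau^\nu$ and $Lr^2/K^2\le3H\tau^\nu r/\sqrt K$. Finally, $H\tau^\nu r/\sqrt K\le\rho(K)$. □

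The proof of (b) uses smoothness only through (7). It therefore also covers a $(\delta,L)$-oracle in the sense of [9] that is valid on all of $\mathbb R^N$, with $E_i=\delta$, $H_i=L/2$ and $\nu_i=1$.

## 3 Disaggregate level subproblems

Fix a level $\lambda$. For each $i$ we store three objects:

- a *current answer* $h^i$;
- a model $\varphi^i$, which is the maximum of $h^i$ and of any other answers for $f^i$ that one wishes to keep;
- a *reference point* $z^i$.

The candidate $z$ solves

$$\min\Big\{|x-x^0|^2:\ x\in X,\ \ \sum_i\varphi^i(x)\le\lambda,\ \ \langle x-z^i,z^i-x^0\rangle\ge0\ \text{ for all }i\Big\}. \tag{8}$$

If $X=\mathbb R^N$ and $\varphi^i=h^i$, this is a projection onto the intersection of $m+1$ half-spaces.

Initially $z=z^i=x^0$. A reference point changes only through the assignment $z^i:=z$, after which (8) is solved again. We say that the level is *rejected* if (8) is infeasible or $|z-x^0|>r$.

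**Lemma 2.** *If the level is rejected, then $\lambda\le f_B+E^g$. Before rejection, for every $i$ and every integer $k\ge1$, fewer than $k$ changes of $z^i$ have length greater than $r/\sqrt k$.*

*Proof.* Let $S=\{x\in X:f(x)+E^g\le\lambda\}$. By (3), the points of $S$ satisfy the model constraint in (8). If $z$ is the projection of $x^0$ onto a convex set containing $S$, then $\langle x-z,z-x^0\rangle\ge0$ on $S$. By induction, the feasible set of (8) always contains $S$. Rejection therefore implies $S\cap B=\emptyset$, which proves the first claim.

When $z^i$ is about to be replaced by $z$, the $i$-th half-space constraint gives
$$|z-x^0|^2\ge|z^i-x^0|^2+|z-z^i|^2.$$
Hence the squared lengths of the changes of $z^i$ sum to at most $r^2$. □

The second claim holds for each sub-function at its own scale $k$. This is what allows the counts to be chosen independently.

## 4 Estimating a sub-function between evaluations

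All sub-functions share a clock $s\in[0,1]$. Let $z(s)\in B$ be the candidate held while the clock passes $s$. This path is piecewise constant, and we average it by

$$\bar x(s)=\frac1{s^2}\int_0^sz(t)\,2t\,dt,\qquad\bar x(0)=x^0.$$

In this section we fix one sub-function and an integer $k\ge1$, and put $d=r/\sqrt k$. We drop the index $i$ except in $z^i$, so that $f$, $E$, $E^f$ and $E^g$ refer to this sub-function.

The sub-function divides $[0,1]$ into consecutive *blocks*, possibly of zero length. Its current answer $h$ and its reference point $z^i\in B$ are constant on each block. Section 5 will enforce the following property.

**(P)** Every multiple of $1/k$ in $[0,1]$ is an endpoint of a block, and $|z(s)-z^i|\le d$ in the interior of each block.

We keep three scalars, all initially zero: an upper estimate $U$, a tolerance $\Delta$, and a noise estimate $\hat E$. The ratio $\hat E/\Delta$ is read as $0$ if $\hat E=0$, and as $+\infty$ if $\Delta=0<\hat E$.

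**Opening a block at time $s_0<1$.** Put $\bar x_0=\bar x(s_0)$ and $j=\lfloor ks_0\rfloor+1$. Set

$$\theta=\min\Big\{\sqrt k,\ \max\big\{\min\{1,2/j\},\ \hat E/\Delta\big\}\Big\},\qquad\alpha=\min\{1,\theta\}. \tag{9}$$

Obtain an answer $h$ at $y=\bar x_0+\alpha(z^i-\bar x_0)$.

*First noise test.* If $\alpha<1$ and $\beta:=h(\bar x_0)-U>\theta\Delta$, set $\hat E:=\max\{\hat E,2\beta\}$. In that case also reset $\theta=\alpha=1$ and $y=z^i$, and replace $h$ by a new answer at $y$.

**Closing the block at time $s_1$.** If $s_1=s_0$, do nothing. Otherwise let
$$a=s_1^2-s_0^2,\qquad\bar z=\frac1a\int_{s_0}^{s_1}z(t)\,2t\,dt,\qquad w=\bar x_0+\alpha(\bar z-\bar x_0).$$
For $t\in\{\theta,1\}$, obtain an answer $h_t$ at $p_t=y+t(\bar z-z^i)$. Put
$$e=\min_{t\in\{\theta,1\}}\frac{(h_t-h)(p_t)}{t}.$$

*Second noise test.* If $\beta:=(h_\theta-h)(y)>\theta\Delta$, set $\hat E:=\max\{\hat E,2\beta\}$.

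Whatever the outcome of this test, replace $U$ and $\Delta$ by

$$U_+=\Big(1-\frac a{\alpha s_1^2}\Big)U+\frac a{\alpha s_1^2}\big(h(w)+\alpha e\big),\qquad\Delta_+=\Delta+a[e-\Delta]_+. \tag{10}$$

A small $\theta$ gives acceleration but amplifies noise by $1/\theta$. Rule (9) raises $\theta$ only in response to observed inconsistencies. When $\theta>1$, the point $p_\theta$ is an extrapolation and the noise is divided by $\theta$.

A block uses at most four calls. We have $y\in B$, and (P) gives $|p_t-y|\le td\le r$. So all calls are within distance $2r$ of $x^0$, and (5) applies at $x=p_t$. The weights $a$ sum to $1$. Those of the blocks with a given index $j$ sum to $(2j-1)/k^2$, so each weight is at most $2/k$.

**Lemma 3.** *Assume (P). Whenever a block has been closed at a time $s>0$,*

$$f(\bar x(s))\le U+E^f. \tag{11}$$

*Let $h_{[s]}$ denote the current answer at time $s$. The final values of $U$ and $\Delta$ satisfy*

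$$U\le\int_0^1h_{[s]}(z(s))\,2s\,ds+3\Delta. \tag{12}$$

*Proof.* Consider a block of positive length. Both values of $t$ are at least $\alpha$, and $w=(1-\alpha/t)y+(\alpha/t)p_t$. By convexity and (3),
$$f(w)\le(1-\alpha/t)h(y)+(\alpha/t)h_t(p_t)+E^f.$$
Taking the better value of $t$ yields $f(w)\le h(w)+\alpha e+E^f$.

By (P), the block lies in $[(j-1)/j\cdot j/k,\ j/k]=[(j-1)/k,\ j/k]$. Hence
$$a/s_1^2\le1-(j-1)^2/j^2\le\min\{1,2/j\}\le\alpha.$$
It follows that
$$\bar x(s_1)=\Big(1-\frac a{\alpha s_1^2}\Big)\bar x_0+\frac a{\alpha s_1^2}\,w$$
is a convex combination, with the same weights as in (10). If $s_0=0$, then $\alpha=1$ and the first weight vanishes. So (11) follows by induction.

Since $h$ is affine, (10) can be rewritten as
$$s_1^2U_+-s_0^2U=a\,h(\bar z)+a\Big(\frac1\alpha-1\Big)\big(h(\bar x_0)-U\big)+a\,e.$$
The middle term is zero if $\alpha=1$. If $\alpha<1$, then $\theta=\alpha$ and the first test did not fire, so this term is at most $a\Delta$. Moreover $ae\le a\Delta+(\Delta_+-\Delta)$. Since $\Delta$ never decreases, summing over the blocks proves (12). □

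**Lemma 4.** *Assume (P). The final tolerance satisfies $\Delta\le20\,\varepsilon(k)$.*

*Proof.* Write $\varepsilon=\varepsilon(k)$. By (6),

$$\frac{Ld^2}k+Md+\frac E{\sqrt k}\le\varepsilon,\qquad ELd^2\le\varepsilon^2. \tag{13}$$

Every tested quantity $\beta$ is at most $E$. For the first test this follows from (3) and (11), since $\alpha<1$ implies $s_0>0$. For the second it is (4). Hence $\hat E\le2E$ at all times.

Taking $t=1$ and using (4) and (5), every block of positive length satisfies

$$e\le E+Md+Ld^2\le k\varepsilon. \tag{14}$$

A single block therefore adds at most $2\varepsilon$ to $\Delta$, and the blocks opened with $\Delta<\varepsilon$ leave $\Delta<3\varepsilon$. It remains to bound the increments from blocks opened with $\Delta\ge\varepsilon$. Call such a block *noisy* if one of its tests fires, and *quiet* otherwise.

*Quiet blocks.* Here $(h_\theta-h)(y)\le\theta\Delta$, and (9) gives $\theta\le2/j+2E/\varepsilon$. Using (5) at $p_\theta$,
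$$e-\Delta\le Md+L\theta d^2\le Md+\frac{2Ld^2}j+\frac{2ELd^2}\varepsilon.$$
Apart from the term $Md$, these blocks contribute at most
$$\sum_{j=1}^k\frac{2j}{k^2}\cdot\frac{2Ld^2}j+2\varepsilon\le6\varepsilon.$$

*Noisy blocks.* Consider the first test that fires in such a block. It uses the value of $\theta$ given by (9), and $\theta\Delta<\beta\le E\le\sqrt k\,\Delta$. Thus $\theta<\sqrt k$, and (9) implies
$$\beta>\theta\Delta\ge\max\{\hat E,\varepsilon/k\}.$$
Afterwards $\hat E\ge2\beta$, so these values of $\beta$ at least double from one noisy block to the next.

If there are $n\ge1$ noisy blocks, then $2^{n-1}\le Ek/\varepsilon\le k^{3/2}$. This gives both $n\le Ek/\varepsilon$ and $n\le1+3\log_2\sqrt k\le4\sqrt k$. By (13) and (14), and again apart from the term $Md$, these blocks contribute at most
$$\frac{2n}k(E+Ld^2)\le\frac{8E}{\sqrt k}+\frac{2ELd^2}\varepsilon\le10\varepsilon.$$

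The terms $Md$ from both kinds of blocks contribute at most $\varepsilon$ in total. Therefore $\Delta\le(3+6+10+1)\varepsilon$. □

## 5 Incremental bundle method with prescribed evaluation counts

### 5.1 The method

The first algorithm tests one level. Its inputs are $\lambda$, answers $h^i_0$ at $x^0$, and integers $k_i\ge0$, not all zero. A sub-function is *active* if $k_i\ge1$. Inactive sub-functions are never called.

**Algorithm 1.** *(incremental level test)*

1. **Initialization:** Set $s=0$, $z=z^i=x^0$ and $h^i=\varphi^i=h^i_0$. For each active $i$, set $U^i=\Delta^i=\hat E^i=0$ and mark $i$.
2. **Selection:** Choose any active $i$ that is marked or satisfies $|z-z^i|>r/\sqrt{k_i}$. If there is none, go to 5.
3. **Oracle:** Close the current block of $f^i$, if there is one. Set $z^i=z$, open a new block, update $\varphi^i$, and unmark $i$.
4. **New candidate:** Solve (8). If the level is rejected, stop. Otherwise go to 2.
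5. **Clock:** Holding $z$ fixed, advance $s$ to the next time at which $sk_i$ is an integer for some active $i$. If $s<1$, mark all such $i$ and go to 2.
6. **Output:** Close all blocks. Set $U^i=h^i_0(\bar x(1))$ for inactive $i$. Return $\bar x(1)$ and $U^1,\dots,U^m$.

The second algorithm bisects on the level. Its counts grow geometrically, so all its tests together cost only a constant multiple of the last one's budget.

**Algorithm 2.** *(incremental bundle method with radius $r$ and counts $K_i\ge1$)*

1. **Initialization:** Obtain answers $h^i_0$ at $x^0$. Let $\hat x$ minimize $\sum_ih^i_0$ over $B$. Set $\hat U^i=h^i_0(\hat x)$ and $f^{low}=\sum_i\hat U^i$. Let $q$ be the largest integer with $(3/4)^q\max_iK_i\ge1$.
2. **Counts:** Set $k_i=\lfloor(3/4)^qK_i\rfloor$. For each $i$ that is active for the first time, replace $\hat U^i$ by the value at $\hat x$ of a new answer at $\hat x$.
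3. **Level test:** Run Algorithm 1 with $\lambda=\frac12\big(f^{low}+\sum_i\hat U^i\big)$.
4. **Update:** If the level was rejected, set $f^{low}=\lambda$. Otherwise set $\hat x=\bar x(1)$ and $\hat U^i=U^i$ for all $i$.
5. **Loop:** If $q>0$, decrease $q$ by one and go to 2. Otherwise return $\hat x$, $f^{low}$ and $f^{up}=\sum_i\hat U^i$.

### 5.2 Convergence analysis

#### 5.2.1 One level test

**Proposition 1.** *Algorithm 1 terminates after at most $8k_i-4$ calls for each active $f^i$. If it rejects the level, then $\lambda\le f_B+E^g$. Otherwise $\bar x(1)\in B$, each active $i$ satisfies $f^i(\bar x(1))\le U^i+E^f_i$, and*
$$\sum_{i=1}^mU^i\le\lambda+60\sum_{i\text{ active}}\varepsilon_i(k_i).$$

*Proof.* An active $i$ is marked at most $k_i$ times. By Lemma 2, it is selected at most $k_i-1$ further times. So it opens at most $2k_i-1$ blocks, each using at most four calls. The claim about rejection is also in Lemma 2.

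The clock advances only when Step 2 finds no index. Hence (P) holds for every active $i$. Every opening is followed by a solution of (8), so the candidate held at time $s$ satisfies $\sum_ih^i_{[s]}(z(s))\le\lambda$. For inactive $i$, the function $h^i_0$ is affine, so $U^i=\int_0^1h^i_0(z(s))\,2s\,ds$. The remaining claims follow from Lemmas 3 and 4 by summing over $i$. □

#### 5.2.2 The complete run

**Theorem 1.** *Let the $f^i$ be finite convex functions on $\mathbb R^N$ with oracles satisfying (3), and let $(M_i,L_i)$ be any pairs satisfying (5). Algorithm 2 makes at most $32K_i$ calls for $f^i$. Its output satisfies $\hat x\in B$ and*

$$f(\hat x)\le f^{up}+E^f,\qquad f^{low}\le f_B+E^g,\qquad f^{up}-f^{low}\le2200\sum_{i=1}^m\varepsilon_i(K_i). \tag{15}$$

*Consequently,*
$$f(\hat x)-f_B\le E+2200\sum_{i=1}^m\varepsilon_i(K_i).$$
*In particular, (2) holds when every $f^i$ satisfies the Hölder condition of Lemma 1(b).*

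*Proof.* The number of calls for $f^i$ is at most $2+\sum(8k_i-4)$, where the sum runs over the stages in which $i$ is active. There is at least one such stage, and $\sum k_i\le4K_i$. This gives the bound $32K_i$.

By (3) and Proposition 1, $f^{low}\le f_B+E^g$ throughout the run. Likewise, $f^i(\hat x)\le\hat U^i+E^f_i$ from the moment $i$ becomes active. All sub-functions are active when $q=0$, which proves the first two inequalities in (15).

Let $\Gamma=\sum_i\hat U^i-f^{low}$. It is zero after Step 1. At stage $q$, let $S_q=\sum_{i\text{ active}}\varepsilon_i(k_i)$.

A newly active sub-function has $1\le(3/4)^qK_i<4/3$, so $k_i=1$. By (4) and (5), its new value raises $\Gamma$ by at most $E_i+M_ir+L_ir^2\le\varepsilon_i(1)$. Hence Step 2 raises $\Gamma$ by at most $S_q$.

A rejection then replaces $\Gamma$ by $\Gamma/2$. The other outcome replaces it by at most $\Gamma/2+60S_q$. Both statements hold whatever the sign of $\Gamma$. Over the whole stage, therefore,
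$$\Gamma_{\text{after}}\le\tfrac12\Gamma_{\text{before}}+61S_q.$$

For active $i$ we have $\frac12(3/4)^qK_i\le k_i\le K_i$, and (6) gives
$$\varepsilon_i(k_i)\le(K_i/k_i)^2\varepsilon_i(K_i)\le4(16/9)^q\varepsilon_i(K_i).$$
Unrolling the recursion,
$$f^{up}-f^{low}\le61\sum_q2^{-q}S_q\le244\sum_{q\ge0}(8/9)^q\sum_i\varepsilon_i(K_i)=2196\sum_i\varepsilon_i(K_i).$$
The last assertion follows from Lemma 1(b), applied with $K=K_i$. □

The gap $f^{up}-f^{low}$ is computable. Up to $E$, it certifies the accuracy of $\hat x$ over $B$ without any Lipschitz constant.

For comparison with the two-function setting of [1], let $f^1$ be $\Lambda$-Lipschitz with an exact oracle. Let $f^2$ have an $H$-Lipschitz gradient and an error $E_2\le\delta$. With suitable counts, Theorem 1 gives accuracy $E_2+\delta$ after
$$O\Big(1+\frac{\Lambda^2r^2}{\delta^2}\Big)\ \text{ calls for }f^1,\qquad O\Big(1+r\sqrt{\frac H\delta}+\frac{HE_2r^2}{\delta^2}\Big)\ \text{ calls for }f^2.$$
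The count for the expensive sub-function $f^2$ does not depend on $f^1$.

## 6 Varying inaccuracy and unknown radius

We now discard old errors by restarting, and try several radii in each round.

**Algorithm 3.** *(restarted method)*

1. **Initialization:** Choose $r_1>0$ and set $\ell=1$.
2. **Round:** Choose integers $K_{i,\ell}\ge\ell$. For $p=1,\dots,\ell$, run Algorithm 2 afresh with radius $r_p=2^{p-1}r_1$ and counts $\lceil K_{i,\ell}/p^2\rceil$.
3. **Selection:** Let $\hat x^\ell$ be the output of this round with the smallest $f^{up}$. Increase $\ell$ by one and go to 2.

Each call has its own smallest nonnegative errors in (3). Let $E_{(\ell)}$ be the value of $E$ formed from the largest errors of round $\ell$. Let $\bar E$ be the value of $E$ obtained when $E^f_i$ and $E^g_i$ are replaced by the upper limits of the errors along the successive calls for $f^i$.

**Theorem 2.** *Let the $f^i$ be finite convex functions on $\mathbb R^N$. Round $\ell$ makes at most $96K_{i,\ell}$ calls for $f^i$. For every $p\le\ell$ and every $x\in X$ with $|x-x^0|\le r_p$,*

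$$f(\hat x^\ell)\le f(x)+E_{(\ell)}+2200\sum_i\varepsilon_i\big(\lceil K_{i,\ell}/p^2\rceil\big), \tag{16}$$

*where $\varepsilon_i$ refers to the $p$-th run, with radius $r_p$ and the error bounds of round $\ell$. If $\bar E<\infty$, then*

$$\limsup_{\ell\to\infty}f(\hat x^\ell)\le\inf_Xf+\bar E. \tag{17}$$

*In particular, if the errors vanish, then $f(\hat x^\ell)\to\inf_Xf$ and every cluster point of $\{\hat x^\ell\}$ solves (1).*

*Proof.* The number of calls is at most $32\sum_{p\le\ell}(K_{i,\ell}/p^2+1)\le96K_{i,\ell}$.

To obtain (16), apply the first inequality of (15) to the selected run. Its value $f^{up}$ is at most that of the $p$-th run, to which we apply the other two inequalities of (15).

Now fix $x\in X$ and $p$ with $r_p\ge|x-x^0|$. Each round calls every oracle, so $\limsup E_{(\ell)}\le\bar E$. By Lemma 1(a), we can choose the pairs $(M_i,L_i)$ so that the last term of (16) tends to zero. Thus $\limsup f(\hat x^\ell)\le f(x)+\bar E$. Taking the infimum over $x$ proves (17). The last assertion follows because $f$ is continuous and $X$ is closed. □

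Suppose that a solution lies at distance $R\ge r_1$ from $x^0$, and let $p=1+\lceil\log_2(R/r_1)\rceil$. From round $p$ on, (16) gives the rates of Theorem 1 with a radius of at most $2R$ and the counts divided by $p^2$. This loss does not depend on the accuracy sought.

For comparison, Propositions 1–3 of [1] are set in the coercive case, and their bound can retain the error made at a last serious step even when later errors vanish. Propositions 4 and 5 of [1] remove that error when $E^g=0$. With infinitely many serious steps, they assert one optimal cluster point, provided the centers are bounded. Inequality (17) has none of these restrictions, and it does not require a solution to exist.

## 7 Sharpness of the rates

We use the resisting oracle of [19], with smoothing as in [20]. Regarding a nonsmooth function as an inexact smooth one is an idea from [9].

**Proposition 2.** *Let $X=\mathbb R^N$ and $x^0=0$. Fix an index $i$ and parameters $K\ge1$, $\nu_i\in[0,1]$, $H_i>0$ and $0\le E_i\le H_ir^{1+\nu_i}/4$. Assume $N\ge2K+2$. Consider any deterministic method that makes at most $K$ calls for $f^i$. There are a function $f^i$ as in Lemma 1(b) and answers satisfying (3), with all other sub-functions zero and exactly evaluated, for which the output satisfies*
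$$f(\hat x)-f_B\ge c\,\big(\rho_i(K)+E_i\big).$$
*Here $c>0$ is absolute. There is also such an instance with $f(\hat x)-f_B\ge E_i$.*

*Proof.* Drop the index $i$ and put $T=K+1$. We may assume that exactly $K$ calls are made, at points $x_1,\dots,x_K$. Let $x_T$ be the output. When $x_j$ is produced, choose a unit vector $v_j$ orthogonal to $x_1,\dots,x_j$ and to $v_1,\dots,v_{j-1}$.

For $\tau>0$, $\gamma\ge0$ and $M=H\tau^\nu/2$, define
$$\psi(x)=M\max_{l\le T}\{\langle v_l,x\rangle-(l-1)\gamma\},\qquad f(x)=\min_{x'}\Big\{\psi(x')+\frac M{2\tau}|x-x'|^2\Big\}+\frac{M\tau}2.$$
By the standard properties of the Moreau envelope, the minimum is attained within distance $\tau$ of $x$, and $\psi\le f\le\psi+M\tau/2$. Moreover,
$$|\nabla f(x)-\nabla f(x')|\le2M\min\{1,|x-x'|/\tau\}\le H|x-x'|^\nu.$$
Comparing $x_T$ with the point $-rT^{-1/2}\sum_lv_l\in B$ gives

$$f(x_T)-f_B\ge M\big(r/\sqrt T-K\gamma-\tau/2\big). \tag{18}$$

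The construction is consistent provided that the answer at $x_j$ depends only on $v_1,\dots,v_j$. We use it for the first two of three instances.

*First instance.* Take $\tau=r/(6T^{3/2})$ and $\gamma=3\tau$. Within distance $3\tau/2$ of $x_j$, the pieces of $\psi$ with $l>j$ do not exceed the $j$-th piece. So the exact linearization of $f$ at $x_j$ depends only on $v_1,\dots,v_j$, and we return it. By (18), the error is at least $H\tau^\nu r/(4\sqrt T)$. This is at least an absolute multiple of the first term of $\rho(K)$, which suffices when $E=0$.

*Second instance.* For $E>0$, take $\gamma=0$ and $\tau=(E/H)^{1/(1+\nu)}$, so that $M\tau/2=E/4$. At $x_j$, return a piece of $\psi$ that is maximal among those with $l\le j$. The pieces with $l\ge j$ vanish at $x_j$, so the returned piece equals $\psi$ there. Hence (3) holds with $E^f=E$ and $E^g=0$. By (18), the error is at least
$$\frac{(HE^\nu)^{1/(1+\nu)}\,r}{2\sqrt T}-\frac E4.$$

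*Third instance.* Answer every call with $h=0$. Then choose a unit vector $v$ orthogonal to $x_1,\dots,x_T$, and let $f(x)=E\,|1-\langle v,x\rangle/r|^{1+\nu}$. Its Hölder constant is at most $4E/r^{1+\nu}\le H$, and the answers satisfy (3) with $E^f=E$ and $E^g=0$. The error equals $E$.

The largest of these three errors is at least $c(\rho(K)+E)$. □

Thus no sub-function's contribution to (2) can be reduced in order, and the coefficient $1$ of $E$ cannot be lowered. When the hypotheses of Proposition 2 hold for every $i$ with $K=32K_i$, the whole bound is optimal among deterministic methods up to a factor $O(m)$.

## Concluding Remarks

In the method above, evaluating one sub-function rarely affects only that sub-function's term in the error bound. This remains true when its smoothness and its inaccuracy are unknown.

Emiel and Sagastizábal ask when an algorithm can itself force the error due to skipping to vanish, and conjecture that this happens for polyhedral functions. With exact oracles, Theorems 1 and 2 show that a level method can eliminate the effect of skipping for all finite convex sub-functions, at an explicit rate. We do not decide the conjecture for their proximal schemes.

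The counts $K_i$ are inputs, and we have not studied how to allocate them adaptively for a target accuracy. The oracles may be called outside $X$. The numerical constants have not been optimized, and the method has not been tested computationally.
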